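# Local convergence rates, uniform in the window, for posteriors of discretized Matérn-type log Gaussian Cox processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior of a log Gaussian Cox process (LGCP) is usually computed after replacing the Gaussian field by a step function. We bound the resulting error near any location in relative entropy, assuming a fixed Matérn-type covariance, a bounded Lipschitz mean and a window without thin parts. The bounds hold for every point pattern, do not depend on the size of the window, and are polynomial in a local count of points. In dimension two or more, the posterior at finitely many sites away from the data converges at first order in the cell size, however rough the field is. This order and the order obtained for the whole local field are optimal. For any continuous homogeneous field with constant mean, we also give a data-averaged bound that is uniform in the intensity.

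Keywords: Bayesian inference, discretization, log Gaussian Cox process, logarithmic Sobolev inequality, Matérn covariance, rate of convergence.

## 1 Introduction

Posterior computation for LGCPs (Møller, Syversveen and Waagepetersen, 1998) is commonly based on a partition of the observation window into small cells. Waagepetersen (2004) proved that the approximate posterior expectations converge as the cells shrink. Simpson et al. (2016) obtained first order convergence in Hellinger distance for sufficiently smooth fields, and higher orders for a quadrature approximation that keeps the exact point positions. Bolin, Saduakhas and Simas (2025) studied the latter approximation on metric graphs and obtained every order below 1/2 for Whittle–Matérn fields of smoothness 1/2. These results concern one fixed window and one fixed point pattern. They leave open whether a cell size that is adequate for a small plot remains adequate for a large one.

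In this paper it is shown that, for local questions, it does. We assume a fixed Matérn-type covariance of smoothness $\nu>0$, a bounded Lipschitz mean, and a volume condition on the window. For cells of radius $r$, Theorem 1 bounds the square root of the relative entropy, and hence the total variation distance, between the exact and approximate posteriors.

- For the whole field on a ball of fixed radius the order is $r^{\min(\nu,1)}$, with a logarithmic factor if $\nu=1$.
- In dimension $d\ge2$ the order becomes $r$, for every $\nu$, once an explicit deterministic function is subtracted from the field.
- In dimension $d\ge2$ the order is $r$ without any correction at finitely many separated sites away from the data.

The constants do not depend on the size of the window, and the data enter only through a power of a local count. The first and third orders cannot be improved. The method also yields a posterior on all of $\mathbb R^d$, to which the discretized posteriors converge however the window and the cell size are related. Theorem 2 is a simpler, data-averaged complement for general homogeneous covariances.

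The main tool is a local logarithmic Sobolev inequality (Lemma 2). The closest results we know are the Wasserstein bounds for marginals of Cui, Liu and Tong (2024) and the entropy bounds of Lacker and Zhou (2025) for the marginal bias of Langevin algorithms. The sufficient conditions of Cui et al. include a sparse Hessian with bounded condition number, or a diagonally dominant one. Here the Hessian is unbounded and in general dense, and its conditioning deteriorates as the cells shrink. Our proof combines exponential weights in the manner of Combes and Thomas (1973) with a localized form of the transport arguments of Talagrand (1996) and Cordero-Erausquin (2002).

## 2 Exact and discretized posteriors for LGCPs

Let $X$ be an LGCP on a compact window $W\subset\mathbb R^d$ with random intensity $\exp(Y)$. Here $Y=m+\delta$, where $m$ is the mean function and $\delta$ is a continuous zero mean homogeneous Gaussian field on $\mathbb R^d$ with law $\Pi$ and covariance function $c$. Put $\sigma^2=c(0)$ and $\gamma=\sigma^2-c$. A finite pattern $x\subset W$ is identified with the measure $\sum_{\xi\in x}\varepsilon_\xi$, where $\varepsilon_\xi$ is the unit mass at $\xi$.

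Let $D=\{C_s\}_{s\in I}$ be a finite Borel partition of $W$ with $s\in C_s$, let $\pi$ map each point of $C_s$ to $s$, and put $Y^D=Y\circ\pi$. For a finitely supported signed measure $x$ and a finite, compactly supported measure $\lambda\ge0$, define the probability measure

$$P[x,\lambda](\mathrm d\delta)\propto\exp\Big(\int\delta\,\mathrm dx-\int e^{\delta}\,\mathrm d\lambda\Big)\Pi(\mathrm d\delta).$$

The exact and discretized posteriors of $\delta$ are $\Pi_x=P[x,\lambda_W]$ and $\Pi_x^D=P[x^D,\lambda^D]$, where

$$\lambda_W(\mathrm ds)=1_W(s)e^{m(s)}\mathrm ds,\qquad x^D=\sum_{\xi\in x}\varepsilon_{\pi(\xi)},\qquad \lambda^D=\sum_{s\in I}|C_s|e^{m(s)}\varepsilon_s .$$

As in Waagepetersen (2004), $\mathbb E[h(Y)|x]$ is computed under $\Pi_x$ and its approximation $\mathbb E[h(Y^D)|x]$ under $\Pi_x^D$.

We use four standard properties of $P=P[x,\lambda]$. Write $M(s)=\mathbb E_P\delta(s)$ and $\rho_P(s)=\mathbb E_Pe^{\delta(s)}$.

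*Approximation.* Let $\lambda_n$ be the images of $\lambda$ under the index maps of partitions of its support whose cell sizes tend to zero. The supremum of $|\delta|$ over a compact set has all exponential moments. By dominated convergence, as in Waagepetersen (2004), $P[x,\lambda_n]\to P$ in total variation. Expectations converge as well for any pointwise convergent sequence of functionals dominated by an exponential of such a supremum.

*Shifts.* Let $P-v$ denote the law of $\delta-v$ under $P$. If $v=c*\zeta$ for a finitely supported signed measure $\zeta$, the Cameron–Martin formula gives

$$P[x,\lambda]-v=P[x-\zeta,e^v\lambda].\tag{1}$$

The same shift describes the Palm distributions of an LGCP (Coeurjolly, Møller and Waagepetersen, 2017).

*The mean.* Gaussian integration by parts gives

$$M=c*(x-\rho_P\lambda).\tag{2}$$

*Convex domination.* Hargé (2004) proved that if a probability measure on $\mathbb R^n$ has a log-concave density with respect to a centred Gaussian measure, then after centring it gives each convex function at most its Gaussian expectation. By approximation,

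$$\mathbb E_PF(\delta-M)\le\mathbb E_\Pi F(\delta)\tag{3}$$

for the convex functionals $F$ used below. These are suprema of linear functionals over compact sets and their exponentials.

Finally, $\mathrm{KL}_A(P\|Q)$ denotes the relative entropy between the laws of $(\delta(s))_{s\in A}$ under $P$ and $Q$. It is the supremum of $\mathrm{KL}_T(P\|Q)$ over finite $T\subseteq A$. By Pinsker's inequality, the total variation distance between these laws is at most $\mathrm{KL}_A(P\|Q)^{1/2}$.

## 3 Window-uniform convergence of posteriors for discretized LGCPs

Suppose that $|\pi(s)-s|\le r\le1$ for all $s\in W$, and let $b(s,t)$ be the closed ball with centre $s$ and radius $t$. Except in Theorem 2, we assume the following.

**(A1)** $c(u)=\int e^{i\omega\cdot u}f(\omega)\mathrm d\omega$ is continuously differentiable for $u\neq0$. There are $\alpha>d/2$, $\beta\in(0,1]$ and $\kappa,L_0>0$ with $|\nabla c(u)|\le L_0|u|^{\beta-1}e^{-\kappa|u|}$, so that $f$ extends analytically to a strip. For real $\omega,\omega'$ with $|\omega'|\le\kappa/2$,

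$$f(\omega)\ge L_0^{-1}(1+|\omega|^2)^{-\alpha},\qquad |f(\omega+i\omega')|\le L_0(1+|\omega|^2)^{-\alpha}.$$

**(A2)** $|W\cap b(s,t)|\ge t^d/L$ for all $s\in W$ and $0<t\le1$.

**(A3)** $|m|\le L$, and $m$ is Lipschitz with constant $L$.

Every Matérn covariance satisfies (A1). Indeed, if $f\propto(4\kappa^2+|\omega|^2)^{-\nu-d/2}$, the spectral bounds with $\alpha=\nu+d/2$ are immediate. Moreover, $|\nabla c(u)|$ is proportional to $|u|^\nu$ times the modified Bessel function $K_{\nu-1}(2\kappa|u|)$, which gives $\beta=\min(2\nu,1)$. Condition (A2) holds with a single $L$ for all finite unions of closed unit cubes.

Put $\nu=\alpha-d/2$ and $\theta=\min(\alpha,1)$, so that $\theta=1$ when $d\ge2$. Let

$$\psi(r)=r^\nu\ \ (\nu<1),\qquad \psi(r)=r\sqrt{\log(e/r)}\ \ (\nu=1),\qquad \psi(r)=r\ \ (\nu>1).$$

Then $r^\theta\le\psi(r)$, and $\gamma(u)=\int(1-\cos\omega\cdot u)f(\omega)\mathrm d\omega$ is comparable to $\psi(|u|)^2$ for $|u|\le1$.

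Throughout, $K$ denotes finite constants that depend only on $d$, $c$, $L$ and, where these occur, a radius $R$ and a moment order $l$. They never depend on $W$, $x$, $D$, $r$ or the location $z$.

Let $H$ be the reproducing kernel Hilbert space of $c$. By (A1) it is the Sobolev space $H^\alpha(\mathbb R^d)$ with an equivalent norm. For a finite signed measure $\mu$, put

$$\|\mu\|_*=\|c*\mu\|_H=\Big(\iint c(s-t)\mu(\mathrm ds)\mu(\mathrm dt)\Big)^{1/2}=\sup_{\|g\|_H\le1}\int g\,\mathrm d\mu .$$

This is at most $\sigma$ times the total variation of $\mu$. We need the following facts about $H^\alpha$ for $\alpha>d/2$; see Runst and Sickel (1996), in particular Section 5.3.4 for (F3).

**(F1)** Multiplication by $\phi$ has norm at most $K\|\phi\|_{C^{\lceil\alpha\rceil}}$ on $H$, and also at most $K\|\phi\|_H$. By duality the same holds for $\|\cdot\|_*$.

**(F2)** $H$ embeds in the bounded Hölder functions of exponent $\nu_0=\min(\nu,1)/2$, and $\int\sup_{|u|\le1}g(s+u)^2\mathrm ds\le K\|g\|_H^2$.

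**(F3)** There is an integer $k$ with the following property. If $G$ is smooth, $G(0)=0$, and its derivatives of orders $1,\dots,k$ are bounded by one, then $\|G\circ g\|_H\le K(1+\|g\|_H)^k$.

For $z\in\mathbb R^d$ define the weight $w_z(s)=1/\sum_{i=1}^d\cosh(a(s_i-z_i))$. The constant $a>0$ is fixed by the first lemma.

**Lemma 1.** *There is an $a\in(0,\kappa/4]$, depending only on $c$ and $d$, such that for $w=w_z$ and every compactly supported finite signed measure $\mu$,*

$$\|w\,(c*\mu)\|_H\le\tfrac32\|w\mu\|_*,\qquad \int w^2\,(c*\mu)\,\mathrm d\mu\ge\tfrac12\|w\mu\|_*^2 .$$

*Proof.* Take $z=0$ and $a\le\min(1,\kappa/4)$. The $2d$ functions $\phi_{i,\pm}(s)=e^{\pm as_i}w(s)/2$ sum to one, and their derivatives are bounded uniformly in $a$. Since $w(s)/w(t)=\sum_{i,\pm}\phi_{i,\pm}(s)e^{\mp a(s_i-t_i)}$,

$$w\,(c*\mu)-c*(w\mu)=\sum_{i,\pm}\phi_{i,\pm}\cdot\big(c_{i,\pm}*(w\mu)\big),\qquad c_{i,\pm}(u)=c(u)(e^{\mp au_i}-1).$$

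The Fourier transform of $c_{i,\pm}$ is the increment of $f$ over an imaginary step of length $a$. By (A1) and Cauchy's estimate, its modulus is at most $Kaf(\omega)$. Hence, by (F1), the right hand side has $H$-norm at most $Ka\|w\mu\|_*$, with $K$ independent of $a$. Choose $a$ so that $Ka\le1/2$. The first claim follows from the triangle inequality, and the second by integrating against $w\mu$. $\square$

Every derivative of $w_z^{\pm1}$ is bounded by a multiple of $w_z^{\pm1}$. Let $\chi_j$, $j\in\mathbb Z^d$, be a smooth partition of unity consisting of translates of one nonnegative function, with $\chi_j$ supported in $B_j=b(j,\sqrt d)$. Then (F1) gives

$$\|w_z\mu\|_*\le K\sum_jw_z(j)\|\chi_j\mu\|_* .\tag{4}$$

Set $q_0=1+d/\nu_0$, $q_1=(k+1)q_0$, $q=1+\max(q_1,1/\beta)$ and $\eta=a/(2q\sqrt d)$. These numbers depend only on $c$ and $d$. The *local count* of $x$ at $z$ is

$$N(z)=1+\sum_{\xi\in x}e^{-\eta|\xi-z|}.$$

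We have $w_z(s)\le2e^{-2q\eta|s-z|}$ and $N(j)\le e^{\eta|j-z|}N(z)$. Therefore $\int w_z\mathrm dx\le2N(z)$, and

$$\sum_{j:|j-z|\ge t}w_z(j)N(j)^p\le Ke^{-\eta t}N(z)^p,\qquad 0\le p\le q,\ t\ge0.\tag{5}$$

The next lemma is the local logarithmic Sobolev inequality. Its constant does not depend on the two measures, and it involves an expectation under only one of them.

**Lemma 2.** *Let $P=P[x,\lambda]$, $Q=P[x',\lambda']$ and $g=x-x'+e^\delta(\lambda'-\lambda)$. Then*

$$\mathrm{KL}_{b(z,R)}(P\|Q)\le K\,\mathbb E_P\|w_zg\|_*^2 .$$

*Proof.* Write $w=w_z$. It suffices to bound $\mathrm{KL}_{T_0}$ for finite $T_0\subset b(z,R)$. By approximation and lower semicontinuity of relative entropy, we may assume that $x,x',\lambda,\lambda'$ are carried by a finite set $T\supseteq T_0$. We identify measures on $T$ with vectors. The matrix $\Gamma=(c(s-t))_{s,t\in T}$ is invertible because $f>0$. Under $P$ and $Q$, the vector $(\delta(s))_{s\in T}$ has densities $e^{-U}$ and $e^{-V}$, where $U$ and $V$ are convex and

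$$\nabla U(y)=\Gamma^{-1}y-x+e^y\lambda,\qquad\nabla V(y)=\Gamma^{-1}y-x'+e^y\lambda' .$$

Let $y$ have density $e^{-U}$, so that $g=\nabla V(y)-\nabla U(y)$. Let $y'$, with density $e^{-V}$, be the image of $y$ under the increasing triangular map of Knothe (1957). Put $\Delta=y'-y$ and $t_s=\partial y'_s/\partial y_s>0$. Integration by parts in $y_s$, and in $y_s'$ for the inverse map, gives

$$\mathbb E[\Delta_s\partial_sU(y)]=\mathbb E[t_s-1],\qquad\mathbb E[\Delta_s\partial_sV(y')]=\mathbb E[1-1/t_s].\tag{6}$$

This is justified because $\Delta_s$ and the products on the left are integrable, so that the boundary terms vanish along a sequence, while $t_s$ and $1/t_s$ are positive. Since $t+1/t\ge2$, it follows that $\mathbb E[\Delta_s(\partial_sV(y')-\partial_sU(y))]\le0$ for each $s$ separately.

Put $\mu=\Gamma^{-1}\Delta$ and extend $\Delta$ to $\mathbb R^d$ as $c*\mu$. We have

$$\nabla V(y')-\nabla U(y)=\mu+(e^{y'}-e^y)\lambda'+g,$$

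and $\Delta_s(e^{y'_s}-e^{y_s})\ge0$. Summing with weights $w(s)^2$ yields $\mathbb E\int w^2\Delta\,\mathrm d(\mu+g)\le0$. Lemma 1 now gives $\frac12\mathbb E\|w\mu\|_*^2\le\frac32\mathbb E[\|w\mu\|_*\|wg\|_*]$, and so

$$\mathbb E\|w\mu\|_*^2\le9\,\mathbb E\|wg\|_*^2 .\tag{7}$$

Next let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $b(z,R)$ and to zero outside $b(z,R+1)$. The vector $y''=y'-\chi\Delta$ agrees with $y$ on $T_0$. The map $y'\mapsto y''$ is triangular with diagonal derivatives $1-\chi(s)+\chi(s)/t_s\ge t_s^{-\chi(s)}$. Hence the density of $y''$, evaluated at $y''$, is at most $e^{-V(y')}\prod_st_s^{\chi(s)}$. Relative entropy decreases under marginalization, so

$$\begin{aligned}\mathrm{KL}_{T_0}(P\|Q)&\le\mathbb E\Big[V(y'')-V(y')+\sum_s\chi(s)\log t_s\Big]\\&\le-\mathbb E\sum_s\chi(s)\Delta_s\big(\partial_sV(y'')-\partial_sU(y)\big).\end{aligned}$$

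The second step uses convexity of $V$, the bound $\log t\le t-1$, and (6). Since $y''-y=(1-\chi)\Delta$,

$$\nabla V(y'')-\nabla U(y)=\mu-\Gamma^{-1}(\chi\Delta)+(e^{y''}-e^y)\lambda'+g,$$

and $\chi(s)\Delta_s(e^{y''_s}-e^{y_s})\ge0$. Also $(\chi\Delta)^{\mathsf T}\Gamma^{-1}(\chi\Delta)\le\|\chi\Delta\|_H^2$, because the left side is the least squared $H$-norm of an interpolant of $\chi\Delta$ on $T$. Therefore

$$\mathrm{KL}_{T_0}(P\|Q)\le\mathbb E\Big[\|\chi\Delta\|_H^2+\|\chi\Delta/w\|_H\big(\|w\mu\|_*+\|wg\|_*\big)\Big].$$

By (F1) and Lemma 1, both $H$-norms are at most $K\|w\Delta\|_H\le K\|w\mu\|_*$. Now apply (7). $\square$

**Lemma 3.** *Under $P=\Pi_x$ we have $\|w_zM\|_H\le KN(z)$ for all $z$. For $l\ge1$ and $j\in\mathbb Z^d$,*

$$\Big(\mathbb E_P\sup_{W\cap B_j}e^{l\delta}\Big)^{1/l}\le KN(j)^{q_0}.$$

*Proof.* Jensen's inequality and (3) give $e^M\le\rho_P\le e^{M+\sigma^2/2}$. In particular $-M\rho_P\le e^{\sigma^2/2}$. Put $\mu=x-\rho_P\lambda_W$ and $w=w_z$. By (2), Lemma 1 and (F2),

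$$\tfrac12\|w\mu\|_*^2\le\int w^2M\,\mathrm d\mu\le\|wM\|_\infty\int w\,\mathrm dx+K\le KN(z)\|w\mu\|_*+K .$$

Thus $\|w\mu\|_*$ and $\|wM\|_H$ are at most $KN(z)$.

Now take $z=j$, and let $\chi\ge0$ be a smooth cutoff equal to one on $b(j,\sqrt d+1)$. Then

$$\int\chi e^M\mathrm d\lambda_W\le\int\chi\,\mathrm dx-\int\chi\,\mathrm d\mu\le KN(j).$$

On that ball, $M$ is $\nu_0$-Hölder with constant $KN(j)$. So for $s\in W\cap B_j$ we have $M\ge M(s)-1$ on $b(s,t)$, where $t=(KN(j))^{-1/\nu_0}\le1$. By (A2) and (A3), $e^{M(s)}t^d\le KN(j)$, that is, $e^{M(s)}\le KN(j)^{q_0}$. Finally, $\mathbb E_P\exp(l\sup_{B_j}(\delta-M))\le K$ by (3). $\square$

A typical path of $e^\delta$ is too rough for (F1) to apply. The next lemma shows that $e^\delta$ still acts as a multiplier in mean square, and this is why the rate is not limited by the regularity of the paths.

**Lemma 4.** *For every nonrandom finite signed measure $\tau$ on $W\cap B_j$,*

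$$\big(\mathbb E_{\Pi_x}\|e^\delta\tau\|_*^2\big)^{1/2}\le KN(j)^{q_1}\|\tau\|_* .$$

*Proof.* First let $Z$ have the prior law $\Pi$. Since $2\alpha>d$, splitting the convolution integral according to which argument has length at least $|\omega|/2$ gives $f*f\le Kf$. The spectral density $\sum_{n\ge0}3^nf^{*(n+1)}/n!$ of $ce^{3c}$ is therefore at most $Kf$. For $F(Z)=\|e^{\sqrt3Z}\tau\|_*$ this gives

$$\mathbb EF(Z)^2=e^{3\sigma^2}\iint(ce^{3c})(s-t)\,\tau(\mathrm ds)\tau(\mathrm dt)\le K\|\tau\|_*^2 .$$

Let $Z'$ be an independent copy of $Z$. By Jensen's inequality, $\|e^Z\tau\|_*\le\mathbb E[F((Z+\sqrt2Z')/\sqrt3)\,|\,Z]$. The hypercontractive inequality of Nelson (1973) states that the $L^4$-norm of this conditional expectation is at most the $L^2$-norm of $F(Z)$. Hence

$$\big(\mathbb E\|e^Z\tau\|_*^4\big)^{1/4}\le K\|\tau\|_* .\tag{8}$$

Next we couple $\delta\sim P=P[x,\lambda]$ with $Z\sim\Pi$ so that, for all $l\ge1$,

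$$\big(\mathbb E\|w_j(\delta-Z)\|_H^l\big)^{1/l}\le\tfrac32\big(\mathbb E_P\|w_j(x-e^\delta\lambda)\|_*^l\big)^{1/l}.\tag{9}$$

Suppose first that $x$ and $\lambda$ are carried by a finite set $T$, and take $U$ and $\Gamma$ as in Lemma 2. Let $(y^t)_{t\in\mathbb R}$ be the stationary Langevin diffusion with drift $-\Gamma\nabla U$ and diffusion matrix $2\Gamma$. Its marginal density is $e^{-U}$. Variation of constants gives

$$y^0=Z_T+\int_0^\infty e^{-t}\,\Gamma(x-e^{y^{-t}}\lambda)\,\mathrm dt,$$

where the stochastic integral $Z_T$ is centred Gaussian with covariance $\Gamma$. Extend $y^0$ and $Z_T$ to $\mathbb R^d$ by kriging, and add the same independent copy of the prior kriging residual to both. The resulting fields $\delta$ and $Z$ have laws $P$ and $\Pi$, and

$$\delta-Z=\int_0^\infty e^{-t}\,c*(x-e^{y^{-t}}\lambda)\,\mathrm dt .$$

Lemma 1 and Minkowski's inequality give (9). For general $\lambda$, take a weak limit point of the couplings for $\lambda_n$. The bound persists because $\|\cdot\|_H$ is lower semicontinuous under locally uniform convergence. For $\lambda=\lambda_W$, the right side of (9) is at most $KN(j)^{q_0}$ by (4), (5) and Lemma 3.

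Finally, let $u$ be $\delta-Z$ multiplied by a smooth cutoff equal to one on $B_j$, and put $\ell=\max(0,\sup_{W\cap B_j}u)$. Fix a smooth function $G$ with bounded derivatives that equals $\exp$ on $(-\infty,0]$. On $W\cap B_j$,

$$e^{\delta-Z}=1+e^\ell\big(G(u-\ell)-G(-\ell)\big).$$

The derivative bounds of $G(\cdot-\ell)$ do not depend on $\ell$, so (F1) and (F3) give

$$\|e^\delta\tau\|_*\le Ke^\ell(1+\|u\|_H)^k\|e^Z\tau\|_* .$$

Since $e^\ell\le1+\sup_{W\cap B_j}e^\delta\,\sup_{B_j}e^{-Z}$, Lemma 3 bounds the $L^8$-norm of $e^\ell$ by $KN(j)^{q_0}$. By (9), the $L^8$-norm of $(1+\|u\|_H)^k$ is at most $KN(j)^{kq_0}$. Hölder's inequality and (8) complete the proof. $\square$

Write $x=x_1+x_2$, where $x_2$ consists of the points in those cubes $j+[0,1)^d$, $j\in\mathbb Z^d$, that contain more than $r^{-\beta}$ points of $x$. For a given pattern, $x_2$ is empty when $r$ is small. Define the *binning shift*

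$$v(s)=c*(x_1^D-x_1)(s)=\sum_{\xi\in x_1}\big(c(s-\pi(\xi))-c(s-\xi)\big).$$

**Lemma 5.** *For all $j\in\mathbb Z^d$ and $s\in\mathbb R^d$:*

*(a) $\|\chi_j(\lambda^D-\lambda_W)\|_*\le Kr^\theta$.*

*(b) $|v(s)|\le K$ and $|v(s)|\le KN(s)\,r\,(r+\operatorname{dist}(s,x))^{\beta-1}$. Also $\int\chi_j|v|\,\mathrm d\lambda^D\le KrN(j)$.*

*(c) $\|\chi_j(x^D-x)\|_*\le K\psi(r)N(j)$ and $\|\chi_j(x_2^D-x_2)\|_*\le KrN(j)^{1+1/\beta}$.*

*Proof.* (a) Let $g$ be $\chi_j$ times an element of the unit ball of $H$, and put $\Omega(s)=\sup_{|u|\le r}|g(s+u)-g(s)|$. By (A3) and the bounded support of $g$,

$$\Big|\int g\,\mathrm d(\lambda^D-\lambda_W)\Big|=\Big|\int_W\big((ge^m)\circ\pi-ge^m\big)\Big|\le K\|\Omega\|_{L^2}+Kr .$$

After rescaling, (F2) reads

$$\int\sup_{|u|\le r}\phi(s+u)^2\mathrm ds\le K\int(1+r^2|\omega|^2)^\alpha|\hat\phi(\omega)|^2\mathrm d\omega .$$

Write $g=g_1+g_2$, where $g_1$ contains the frequencies $|\omega|\le1/r$. Apply this inequality to $g_2$ and to the components of $r\nabla g_1$. The result is

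$$\|\Omega\|_{L^2}^2\le K\int_{|\omega|\le1/r}|r\omega|^2|\hat g|^2+K\int_{|\omega|>1/r}|r\omega|^{2\alpha}|\hat g|^2\le Kr^{2\theta}.$$

(b) The gradient bound in (A1) gives

$$|c(s-\pi(\xi))-c(s-\xi)|\le Kr\,(r+|s-\xi|)^{\beta-1}e^{-\kappa|s-\xi|}.\tag{10}$$

For $|s-\xi|\ge2r$ this is the mean value theorem, and otherwise it follows from $\gamma(u)\le K|u|^\beta$. The right side of (10) is at most $Kr^\beta e^{-\kappa|s-\xi|}$, and $x_1$ has at most $r^{-\beta}$ points in each cube. This proves the first bound. The second follows by summing (10), since $\eta\le\kappa$. For the third, note that $r+|\pi(s)-\xi|\ge|s-\xi|$. Each $\xi$ thus contributes at most

$$Kr\int_{b(j,\sqrt d+1)}|s-\xi|^{\beta-1}e^{-\kappa|s-\xi|}\mathrm ds\le Kre^{-\kappa|j-\xi|}.$$

(c) Only points within distance $\sqrt d+1$ of $j$ contribute, and there are at most $KN(j)$ of them. The first bound follows from $\|\varepsilon_{\pi(\xi)}-\varepsilon_\xi\|_*^2=2\gamma(\pi(\xi)-\xi)$. The second holds because a cube count $n>r^{-\beta}$ satisfies $n\le rn^{1+1/\beta}$. $\square$

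**Theorem 1.** *Assume (A1)–(A3) and let $R>0$. There is a constant $K$, depending only on $d$, $c$, $L$ and $R$, such that the following hold for every such window $W$, every finite pattern $x\subset W$, every partition with $|\pi(s)-s|\le r\le1$, and every ball $B=b(z,R)$.*

*(i) For the field on $B$,*
$$\mathrm{KL}_B(\Pi_x\|\Pi_x^D)^{1/2}\le KN(z)^q\,\psi(r).$$

*(ii) After subtraction of the binning shift,*
$$\mathrm{KL}_B(\Pi_x\|\Pi_x^D-v)^{1/2}\le KN(z)^q\,r^\theta .$$

*(iii) For any set $T\subset B$ whose points are at least $1/L$ apart,*
$$\mathrm{KL}_T(\Pi_x\|\Pi_x^D)^{1/2}\le KN(z)^q\big(r^\theta+r\,(r+\operatorname{dist}(T,x))^{\beta-1}\big).$$

*Here $\theta=1$ if $d\ge2$, and $\theta=\min(1,\nu+1/2)$ if $d=1$.*

*Proof.* For a random measure $g$, write $[g]_j=(\mathbb E_{\Pi_x}\|\chi_jg\|_*^2)^{1/2}$. Let $P=\Pi_x$, and let $Q$ and $g$ be as in Lemma 2. That lemma, (4) and Minkowski's inequality give

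$$\mathrm{KL}_B(\Pi_x\|Q)^{1/2}\le K\sum_jw_z(j)[g]_j .\tag{11}$$

For $Q=\Pi_x^D$ we have $g=x-x^D+e^\delta(\lambda^D-\lambda_W)$. Lemmas 4 and 5 give $[g]_j\le K\psi(r)N(j)+Kr^\theta N(j)^{q_1}$, and (i) follows from (5).

Parts (ii) and (iii) are proved together. For (ii), put $\tau=0$ and $v_T=0$. For (iii), let $\tau$ be the signed measure on $T$ with $c*\tau=v$ on $T$, and put $v_T=\max_T|v|$. By compactness and strict positive definiteness, the covariance matrices of all admissible sets $T$ have uniformly bounded inverses. So $\tau$ has total variation at most $Kv_T$.

Let $\tilde v=v-c*\tau$ and $Q=\Pi_x^D-\tilde v$. By (1), $Q=P[x_1+x_2^D+\tau,\,e^{\tilde v}\lambda^D]$, and hence

$$g=x_2-x_2^D-\tau+e^\delta(\lambda^D-\lambda_W)+e^\delta(e^{\tilde v}-1)\lambda^D .$$

By Lemma 5(b) we have $|\tilde v|\le K$, so $|e^{\tilde v}-1|\le K(|v|+v_T)$. Lemmas 4 and 5 now give

$$[g]_j\le KrN(j)^{1+1/\beta}+KN(j)^{q_1}\big(r^\theta+rN(j)+v_T\big).$$

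By (11) and (5),

$$\mathrm{KL}_B(\Pi_x\|Q)^{1/2}\le KN(z)^qr^\theta+KN(z)^{q_1}v_T .$$

This proves (ii). In case (iii), $\tilde v$ vanishes on $T$, so $Q$ and $\Pi_x^D$ have the same marginal on $T$. Lemma 5(b) gives $v_T\le KN(z)\,r\,(r+\operatorname{dist}(T,x))^{\beta-1}$, which completes the proof. $\square$

For bounded local functionals we obtain a quantitative, window-uniform form of Theorem 1 in Waagepetersen (2004).

**Corollary 1.** *In the setting of Theorem 1, let $h$ be a measurable functional with $|h|\le1$. If $|h(y)-h(y')|\le\sup_{W\cap B}|y-y'|$ for all $y,y'$, then*

$$\big|\mathbb E[h(Y^D)|x]-\mathbb E[h(Y)|x]\big|\le KN(z)^q\psi(r)\sqrt{\log(e/r)} .$$

*If instead $h(y)$ depends only on $(y(s))_{s\in T}$, with $T\subseteq I$ as in (iii), then this difference obeys the bound in (iii).*

*Proof.* The second claim is Pinsker's inequality. For the first, apply (i) on $b(z,R+1)$ to the functional $h(Y\circ\pi)$. It remains to bound $\mathbb E_{\Pi_x}\sup_{W\cap B}|Y\circ\pi-Y|$. The increments of $m+M$ contribute at most $KN(z)\psi(r)$, by (A3) and Lemma 3. By (3), those of $\delta-M$ contribute at most $\mathbb E_\Pi\sup_{s\in B,|u|\le r}|\delta(s+u)-\delta(s)|$. This Gaussian process has standard deviations at most $K\psi(r)$ and polynomial covering numbers, so Dudley's entropy bound gives $K\psi(r)\sqrt{\log(e/r)}$. $\square$

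Compactness of the domain can now be dropped.

**Corollary 2.** *Assume (A1), and (A3) on $\mathbb R^d$. Let $x\subset\mathbb R^d$ be a possibly infinite pattern with $N(0)<\infty$, and let $\Pi_n$ and $\Pi_n^D$ be the exact and discretized posteriors given $x\cap W_n$ for the window $W_n=[-n,n]^d$. There is a law $\Pi_\infty$ on the continuous functions on $\mathbb R^d$ such that, on $b(0,R)$, its total variation distances to $\Pi_n$ and $\Pi_n^D$ are at most*

$$KN(0)^qe^{-\eta n}\qquad\text{and}\qquad KN(0)^q\big(e^{-\eta n}+\psi(r)\big),$$

*respectively.*

*Proof.* For $n'>n$, apply (11) in the window $W_{n'}$ with $Q=\Pi_n$. Then $g$ is the restriction of $x-e^\delta\lambda_{W_{n'}}$ to $W_{n'}\setminus W_n$. So $[g]_j\le KN(j)^{q_0}$ by Lemma 3, and $[g]_j=0$ unless $|j|\ge n-\sqrt d$. By (5), the sequence $\Pi_n$ is Cauchy in total variation on each ball, at the stated rate. The limits for different balls are consistent and define $\Pi_\infty$. The second bound follows from Theorem 1(i). $\square$

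The orders in (i) and (iii) are attained already for patterns with one point.

**Proposition 1.** *Assume (A1) and (A3). Let $W=[0,1]^d$ be divided into $n^d$ equal cubes indexed by their centres, and put $r=\sqrt d/(2n)$. There is a $k_0>0$ such that, for all large $n$, each of the following holds for some pattern $x=\{\xi\}$, which may depend on $n$.*

*(a) $\mathrm{KL}_W(\Pi_x\|\Pi_x^D)^{1/2}\ge k_0\psi(r)$.*

*(b) If $d\ge2$, then $\mathrm{KL}_{\{s\}}(\Pi_x\|\Pi_x^D)^{1/2}\ge k_0r$ at a fixed site $s$ with $|s-\xi|\ge k_0$.*

*(c) If $\nu<1/2$, then $\mathrm{KL}_{\{\xi\}}(\Pi_x\|\Pi_x^D)^{1/2}\ge k_0r^{2\nu}$.*

*Proof.* Let $P$ and $Q$ be as in Lemma 2, with mean functions $M_P$ and $M_Q$. By (3) for $Q$ and the variational formula for relative entropy, every finite signed measure $\mu$ on a compact set $A$ satisfies

$$\Big|\int(M_P-M_Q)\,\mathrm d\mu\Big|\le\|\mu\|_*\big(2\,\mathrm{KL}_A(P\|Q)\big)^{1/2}.\tag{12}$$

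Let $M_\xi$ and $M_\xi^D$ be the means of $\Pi_{\{\xi\}}$ and $\Pi^D_{\{\xi\}}$.

Take $\xi=0$, so that $|\pi(\xi)-\xi|=r$. By (12) and Theorem 1(ii),

$$\Big|\int(M_\xi^D-M_\xi-v)\,\mathrm d\mu\Big|\le Kr^\theta\|\mu\|_*$$

for every $\mu$ on $W$. For $\mu=\varepsilon_{\pi(\xi)}-\varepsilon_\xi$ we have $\int v\,\mathrm d\mu=\|\mu\|_*^2$, and $\|\mu\|_*$ is comparable to $\psi(r)$. If $\nu\le1$, then $r^\theta=o(\psi(r))$, and a second use of (12) proves (a). For $\mu=\varepsilon_\xi$ we have $\int v\,\mathrm d\mu=-\gamma(\pi(\xi)-\xi)$. This proves (c), since $\theta>2\nu$ when $\nu<1/2$.

Next fix distinct $\xi_0,\xi_1\in W$. By (2), $M_{\xi_0}-M_{\xi_1}=c*\mu$ for a measure $\mu$ on $W$ that has atoms and is therefore nonzero. Since $\int(c*\mu)\,\mathrm d\mu>0$, there is an $s\in W$ with $M_{\xi_0}(s)\ne M_{\xi_1}(s)$. If $d\ge2$, continuity allows us to choose $s$ off the segment from $\xi_0$ to $\xi_1$.

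The segment meets at most $Kn$ cells, and $\xi\mapsto M_\xi(s)$ is continuous. So some cell contains two points of the segment at which the values of $M_\xi(s)$ differ by at least a fixed multiple of $r$. These two patterns have the same discretized posterior. For one of them, $|M_\xi(s)-M_\xi^D(s)|$ is thus at least a fixed multiple of $r$. By (12), this proves (b), and also (a) for $\nu>1$. $\square$

The constants in Theorem 1 depend on the level of $m$. If we average over the data, a bound with numerical constants is available for any homogeneous covariance. Let $\mathcal W(x)$ be the quadratic Wasserstein distance, on $L^2(W)$, between the law of $e^{Y/2}$ under $\Pi_x$ and the law of $e^{Y^D/2}$ under $\Pi^D_x$.

**Theorem 2.** *Let $\delta$ be homogeneous and continuous, $m$ constant, $W$ compact with $|W|>0$, and $X$ the corresponding LGCP. Conditions (A1)–(A3) are not assumed. Put $\rho=e^{m+\sigma^2/2}$ and $\bar\gamma=|W|^{-1}\int_W\gamma(s-\pi(s))\,\mathrm ds$. Then*

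$$\mathbb E\,\mathrm{KL}_W(\Pi_X\|\Pi_X^D)\le\rho|W|\bar\gamma,\qquad\frac{\mathbb E\,\mathcal W(X)^2}{\rho|W|}\le3\bar\gamma .$$

*If the cells are equal cubes of a grid, indexed by their centres, the last ratio is at least $2^{-d-2}e^{-\sigma^2/2}\bar\gamma$.*

*Proof.* By the chain rule, the expected relative entropy is at most the relative entropy between the joint laws of $(\delta,X)$ in the exact and discretized models. The latter equals

$$\mathbb E\int_W\big(e^Y(Y-Y^D)-e^Y+e^{Y^D}\big)=\rho|W|\bar\gamma .$$

We next use a transport inequality of Bobkov and Ledoux (2000), in the form of Proposition 1 in Cordero-Erausquin (2017). If $Q$ has density $e^{-V}$ with $V$ smooth and convex, and $P$ has a density, then some coupling of $y\sim P$ and $y'\sim Q$ satisfies

$$\mathbb E\big[V(y)-V(y')-\nabla V(y')\cdot(y-y')\big]\le\mathrm{KL}(P\|Q).$$

Apply this to the two posteriors of $(Y(s))_{s\in I}$, on the affine support of its prior. Here $V(y)$ is a convex function plus $\sum_s|C_s|e^{y_s}$, and $e^t-e^u-e^u(t-u)\ge(e^{t/2}-e^{u/2})^2$. Thus the squared Wasserstein distance between the laws of $e^{Y^D/2}$ under $\Pi_X$ and $\Pi_X^D$ has mean at most $\rho|W|\bar\gamma$. Moreover,

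$$\mathbb E\big(e^{Y(s)/2}-e^{Y(t)/2}\big)^2=2\rho\big(1-e^{-\gamma(s-t)/4}\big),\tag{13}$$

so $\mathbb E\int_W(e^{Y/2}-e^{Y^D/2})^2\le\rho|W|\bar\gamma/2$. The triangle inequality gives the upper bound, as $(1+2^{-1/2})^2<3$.

For the lower bound, $\mathbb E\,\mathcal W(X)^2$ is at least the mean squared distance from $e^{Y/2}$ to the step functions. By (13), this equals $\rho|W|\,\mathbb E[1-e^{-\gamma(U-U')/4}]$, where $U$ and $U'$ are independent and uniform on a centred cell. Since $\gamma\le2\sigma^2$, we have $1-e^{-\gamma/4}\ge e^{-\sigma^2/2}\gamma/4$. Finally, the density of $U-U'$ is at least $2^{-d}$ times that of $U$. $\square$

**Remark 1.** *If $x$ is drawn from the model, the counts in unit cubes have uniformly bounded moments of every order, and so does $N(z)$. The bounds (i) and (ii) then hold in expectation with no data-dependent factor, and Corollary 2 applies to almost every realization on $\mathbb R^d$. The polynomial dependence on $N(z)$ matters here, because LGCP counts have no exponential moments.*

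**Remark 2.** *Unbounded local functionals, such as powers of $Y(s)$ or $\exp(Y(s))$, are handled by the Hellinger bound $|\mathbb E_Ph-\mathbb E_Qh|^2\le2(\mathbb E_Ph^2+\mathbb E_Qh^2)\,\mathrm{KL}_A(P\|Q)$, valid when $h$ depends only on the field in $A$.*

**Remark 3.** *The mean and covariance are fixed throughout. We make no claim of window-uniform convergence for the posterior of unknown parameters of $m$ or $c$.*

## 4 Example

For the Scots pine data, Waagepetersen (2004) used a planar LGCP with constant mean and exponential covariance function. This is the Matérn case $d=2$, $\nu=1/2$, for which $\beta=\theta=1$ and $\psi(r)=r^{1/2}$. Consider this model with fixed parameters.

By Theorem 1(i), the posterior of the whole field in a disc of fixed radius is approximated with error of order $r^{1/2}$. By (ii), all of the error beyond order $r$ is explained by the function $v$, which can be computed from the point positions. By (iii), the joint posterior at finitely many separated sites has error of order $r$. Since $\beta=1$, this holds even at the observed points. Proposition 1 shows that the orders $r^{1/2}$ and $r$ cannot be improved. The upper bounds hold with the same constants when the plot is replaced by any larger rectangle.

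The constants in Theorem 1 have not been evaluated, but Theorem 2 is numerical. Take the minimum contrast estimates quoted in that paper, $c(u)=1.38^2\exp(-33|u|)$, and square cells of side $1/n$. The mean distance to the centre of a unit square is less than $0.383$, so $\bar\gamma\le24.1/n$. The mean squared Wasserstein error of the square root intensity, per expected point, is thus at most $73/n$. It is of exact order $1/n$, uniformly in the size of the plot and in the mean intensity.
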